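# Exactly Self-Similar Polar Codes Beyond the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indices of the good channels of an infinitely long polar code form a quasi self-similar subset of the unit interval. This work asks whether the set can be equal to a magnification of one of its own dyadic pieces. For every dyadic interval touching neither 0 nor 1, we show that this happens for one erasure channel and for at least one symmetric channel that is not an erasure channel. The log-likelihood ratio of any such non-erasure channel has no atoms, and its tail exponent is the reciprocal of the fraction of ones in the binary address of the interval. We then repeatedly magnify the good set of a symmetric non-erasure channel that does not polarize at the center of magnification. If the address contains a single zero, every limit is exactly self-similar. For an explicit class of addresses whose centers are dense, there is only one self-similar non-erasure channel, and its good set is the limit.

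**Index Terms:** Polar codes, fractals, self-similarity, fixed point index, Nishimori line

## I. Introduction

Each virtual channel of a polar code [1] is addressed by a binary sequence, and thus by a point of the unit interval. Geiger [2] studied the set $\mathcal G$ of points whose channels become perfect. He showed that for symmetric channels it is *quasi* self-similar: after magnification, the left half of each dyadic piece is contained in the piece, and the right half contains it. These inclusions reflect the partial order of [3], and the alignment results of [4] are inclusions as well. We ask when there is equality:

*For which channels is $\mathcal G$ an exact copy of one of its own dyadic pieces?*

One answer is implicit in [2, Example 4]. The binary erasure channel (BEC) with erasure probability $(\sqrt5-1)/2$ is reproduced by a "better" step followed by a "worse" step, so its good set reappears in $[1/2,3/4]$. This uses the fact that BECs form a one-parameter family closed under polarization. For other channels, an entire distribution has to be reproduced.

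We show that this is possible. Let $a$ be a binary word containing both digits. It addresses a dyadic interval, and magnifying that interval leaves one rational point $x_a$ fixed. For binary-input symmetric channels we prove the following.

- Some non-erasure channel has a good set that reappears exactly in this interval (Proposition 1).
- Every such channel has an atomless log-likelihood ratio (LLR), whose tail exponent is the length of $a$ divided by its Hamming weight (Proposition 2).
- Suppose that $a$ contains a single zero and that a non-erasure channel does not polarize at $x_a$. Then all limits of its good set under repeated magnification are exactly self-similar (Proposition 3).
- Suppose instead that all cyclic shifts of $a$ have erasure threshold at least $0.98$. Then the self-similar non-erasure channel is unique, and its good set is the limit for every non-erasure channel that does not polarize at $x_a$ (Proposition 4).

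For the BEC, thresholds of individual indices were studied in [5], [6]. For other channels, the closest earlier work comes from statistical physics. The polar transform along the word $01^n$ is the Migdal–Kadanoff recursion for an Ising spin glass on the diamond lattice with $2^n$ branches, and channel symmetry is the Nishimori condition. Multicritical points of such recursions have been located numerically [7]. Kamphorst [8] proved that a mixed ferromagnetic–spin-glass fixed point exists, and is unique near a Gaussian law, if the number of branches exceeds an unspecified constant; we follow the account in [9]. That analysis also covers perturbations off the Nishimori line, which ours does not. On the line, we obtain an atomless fixed point for every $n\ge1$, including the original two-branch diamond. For $n\ge6$ we obtain uniqueness among all non-erasure laws, and convergence from every critical one.

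Topological fixed point theorems were applied to density evolution in [10], [11]. Our difficulty is that the equation already has an erasure solution, which must be told apart from the one we seek. We do this with the fixed point index [12], following Browder's idea that a repelling fixed point can be discounted [13]. The potential function and the quadratic form used in Section V are adapted from [14].

## II. Preliminaries for Polar Codes

A *channel* is a binary-input memoryless symmetric channel with an arbitrary output alphabet. Let $\ell\in(-\infty,\infty]$ be half its LLR when $0$ is sent, and let $S:=\tanh^2\ell$. Given $S>0$, the sign of $\ell$ is $\pm$ with probability $(1\pm\sqrt S)/2$. We identify a channel with the law of $S$. The channels then form the compact convex set $\mathcal M$ of probability measures on $[0,1]$, with the weak topology.

Put $m_j(W):=\mathbb E S^j$, $m:=m_1$, and $c_j:=1/(j(2j-1))$. The Bhattacharyya parameter $Z$ and the capacity $I$ are given by

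$$Z(W)=\mathbb E\sqrt{1-S},\qquad J(W):=2\ln 2\cdot I(W)=\sum_{j\ge1}c_jm_j(W).\tag{1}$$

The perfect channel ($S=1$) and the useless channel ($S=0$) are called *trivial*. The functional

$$\Phi(W):=\mathbb E[S(1-S)]=m_1(W)-m_2(W)$$

vanishes exactly on the BECs. We call $W$ *non-erasure* if $\Phi(W)>0$.

Let $u\boxplus v:=\operatorname{artanh}(\tanh u\tanh v)$. If $\ell_1$ and $\ell_2$ are independent and belong to $V$ and $W$, then $V\boxplus W$ and $V\circledast W$ denote the channels of $\ell_1\boxplus\ell_2$ and $\ell_1+\ell_2$. Both operations are continuous, bilinear, commutative and associative, and they satisfy [14, Sec. II], [15, Ch. 4]

$$m_j(V\boxplus W)=m_j(V)m_j(W),\qquad J(V\boxplus W)+J(V\circledast W)=J(V)+J(W).\tag{2}$$

Given $S_1=s$ and $S_2=t$, the variable $S$ of $V\circledast W$ satisfies

$$1-S=\frac{(1-s)(1-t)}{(1\pm\sqrt{st})^2}\quad\text{with probability }\frac{1\pm\sqrt{st}}2,\tag{3}$$

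with $S=1$ if $s=t=1$.

The polar transforms are $W^0:=W\boxplus W$ and $W^1:=W\circledast W$. For a word $a=a_1\cdots a_k$, we write $W^a=T_aW$ for the result of applying them in this order. Let $g_0(z):=2z-z^2$, $g_1(z):=z^2$, and $p_a:=g_{a_k}\circ\cdots\circ g_{a_1}$. Then

$$1-m\le Z\le\sqrt{1-m},\qquad Z(W^a)\le p_a(Z(W)),\qquad 1-m(W^a)\ge p_a(1-m(W)).\tag{4}$$

The first two bounds follow from (1), the third is from [1], and the last follows from (2) and (3).

**Definition 1** (Good and Bad Sets, cf. [2]). A point $x\in(0,1)$ belongs to $\mathcal G(W)$ if it has a binary expansion $0.b_1b_2\cdots$ with $I(W^{b_1\cdots b_n})\to1$. It belongs to $\mathcal B(W)$ if it has one with $I(W^{b_1\cdots b_n})\to0$. The *magnified piece* with address $a$ is

$$\mathcal G_a(W):=\{x\in(0,1):\ 0.a_1\cdots a_k+2^{-k}x\in\mathcal G(W)\}.$$

We call a nontrivial channel $W$ *$a$-self-similar* if $\mathcal G_a(W)=\mathcal G(W)$.

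By definition, $\mathcal G_a(W)=\mathcal G(W^a)$. The next lemma lets us pass between sets and channels. Here $\lambda$ is the Lebesgue measure.

**Lemma 1.** *The distance $\lambda(\mathcal G(V)\triangle\mathcal G(W))$ is a metric on $\mathcal M$ and induces the weak topology. In particular, a nontrivial $W$ is $a$-self-similar if and only if $W^a=W$.*

*Proof:* See Appendix A.

Nontrivial channels satisfy $m(W^0)<m(W)$ and $Z(W^1)<Z(W)$. Self-similarity therefore requires $a$ to be *mixed*, i.e., to contain both digits. For mixed $a$, the center of magnification $x_a:=0.aaa\cdots$ is a non-dyadic rational.

The erasure case is settled by the following fact, which goes back to Moore and Shannon [16].

**Lemma 2.** *For mixed $a$, the polynomial $p_a$ has exactly one fixed point $\vartheta_a\in(0,1)$. Moreover, $p_a(z)<z$ on $(0,\vartheta_a)$, $p_a(z)>z$ on $(\vartheta_a,1)$, and $p_a'(\vartheta_a)>1$.*

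*Proof:* In the coordinate $\ln(z/(1-z))$, the maps $g_0$ and $g_1$ have derivatives $2/(2-z)>1$ and $2/(1+z)>1$. Hence there is at most one interior fixed point, and it is repelling. It exists because $p_a'(0)=p_a'(1)=0$. ∎

Thus $E_a:=\mathrm{BEC}(\vartheta_a)$ is the only $a$-self-similar erasure channel.

## III. Properties of Self-Similar Channels

The channel $E_a$ repels other erasure channels. We first show that it also repels all nearby non-erasure channels.

**Lemma 3.** *Every channel satisfies*

$$\Phi(W^0)=(m_1(W)+m_2(W))\,\Phi(W),\qquad \Phi(W^1)\ge 2\,\mathbb E[(1-S)^4]\,\Phi(W).\tag{5}$$

*Hence polar transforms of non-erasure channels are non-erasure. For mixed $a$, there is a neighborhood of $E_a$ on which $\Phi(W^a)\ge\Lambda\Phi(W)$ for some constant $\Lambda>1$.*

*Proof:* The identity follows from (2). By (3), the conditional mean of $S(1-S)$ for $W^1$ equals

$$\frac{(1-s)(1-t)}{(1-st)^3}\Big[(1-st)^2-(1-s)(1-t)(1+3st)\Big].$$

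The bracket is equal to $s(1-t)^3+t(1-s)^3+st(s-t)^2$. The conditional mean is therefore at least $s(1-s)(1-t)^4+t(1-t)(1-s)^4$, which gives the inequality.

The two factors in (5) are continuous in $W$. At $\mathrm{BEC}(\epsilon)$ they equal $g_0'(\epsilon)$ and $g_1'(\epsilon)$. Their product along $a$ thus tends to $p_a'(\vartheta_a)>1$ as $W\to E_a$. ∎

The two trivial channels are attracting and $E_a$ is repelling. A count of fixed points shows that these three cannot be all.

**Proposition 1.** *For every mixed word $a$ there is an $a$-self-similar non-erasure channel.*

*Proof:* See Appendix B.

The proof is not constructive, but the fixed point equation determines a good deal about its solutions.

**Proposition 2.** *Let $a$ be a mixed word of length $k$ and Hamming weight $w$, and let $W$ be an $a$-self-similar non-erasure channel. Then $\ell$ is almost surely finite and its law has no atoms. Moreover, there are $c,C>0$ such that, for all large $t$,*

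$$\exp(-Ct^{k/w})\le\mathbb P(|\ell|>t)\le\exp(-ct^{k/w}).\tag{6}$$

*Proof:* See Appendix C.

The output alphabet of such a channel is therefore uncountable. The exponent in (6) also connects the two families of sets studied in [2]. The ratio $w/k$ is the supremum of those $\rho$ for which $x_a$ lies in the Reed–Muller set $\mathcal H(\rho)$ of [2, Definition 3]. The Reed–Muller weight of the center thus fixes the tails of the polar fixed point.

**Example 1.** Let $a=10$, so that $x_a=2/3$ and $\vartheta_a=(\sqrt5-1)/2$. Besides $E_a$, there is a channel with atomless LLR whose good set reappears exactly in $[1/2,3/4]$. Its tails have the Gaussian exponent $k/w=2$.

## IV. Preliminaries for Critical Channels

We now ask what happens when the good set of an ordinary channel is magnified again and again. If $x_a\in\mathcal G(W)$ or $x_a\in\mathcal B(W)$, then by Lemma 1 the magnifications converge in measure to the full or the empty set. This leaves the following case.

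**Definition 2** (Critical Channels). For mixed $a$, a channel $W$ is *critical at $x_a$* if $x_a\notin\mathcal G(W)\cup\mathcal B(W)$.

**Lemma 4.** *Let $W$ be critical at $x_a$. Let $c$ be a prefix of $aaa\cdots$, and let $a'$ be the cyclic shift of $a$ that follows it. Then*

$$1-m(W^c)\le\vartheta_{a'}\le Z(W^c).\tag{7}$$

*Moreover, every continuous path from the perfect to the useless channel contains a channel that is critical at $x_a$.*

*Proof:* By (4) and Lemma 2, $Z(W^c)<\vartheta_{a'}$ implies $x_a\in\mathcal G(W)$, and $1-m(W^c)>\vartheta_{a'}$ implies $x_a\in\mathcal B(W)$. This proves (7). Conversely, if $x_a$ is good or bad, then the corresponding strict inequality holds for some $c$. The channels for which $x_a$ is good, and those for which it is bad, therefore form disjoint open sets. The path meets both, so by connectedness it cannot lie in their union. ∎

**Example 2.** For every mixed $a$, some binary symmetric channel (BSC) and some binary-input Gaussian channel are critical at $x_a$. So is every $a$-self-similar channel.

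To compare channels, we extend $m_j$, $J$, $\boxplus$ and $\circledast$ linearly to signed measures. For $\Delta$ of total mass zero, put

$$\xi(\Delta):=|m_1(\Delta)|,\qquad \zeta(\Delta)^2:=\sum_{j\ge2}c_jm_j(\Delta)^2,\qquad\|\Delta\|^2:=\xi(\Delta)^2+\zeta(\Delta)^2.$$

The metric $\|V-W\|$ induces the weak topology. By (2), $\|\Delta\|^2=J(\Delta\boxplus\Delta)$, and $\boxplus$ acts diagonally on the moments. The other operation acts diagonally on the transform

$$\widehat W(t):=\mathbb E\,e^{(-1+it)\ell}=\mathbb E\,\frac{\cos t\ell}{\cosh\ell},$$

which satisfies $\widehat{V\circledast W}=\widehat V\,\widehat W$ and $|\widehat W|\le1$. The same norm is diagonal in this representation too.

**Lemma 5.** *Let $U$ be a channel, let $\Delta$ have total mass zero, and put $\nu(t):=1/((1+t^2)\cosh(\pi t/2))$. Then*

$$J(\Delta)=-\int_{\mathbb R}\widehat\Delta\,\nu\,dt,\qquad\|\Delta\|^2=\int_{\mathbb R}\widehat\Delta^2\,\nu\,dt,\qquad\|U\circledast\Delta\|\le\|\Delta\|.\tag{8}$$

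*With $\kappa(U):=\mathbb E_U(1-S)^2$,*

$$|m(U\circledast\Delta)-\kappa(U)\,m(\Delta)|\le\min\Big\{\sqrt6\,m(U),\frac{\sqrt2}3\Big\}\,\zeta(\Delta).\tag{9}$$

*Finally, for all $t$,*

$$\widehat{U^{10}}(t)\ge-\tfrac13.\tag{10}$$

*Proof:* See Appendix D.

## V. Properties of Critical Channels

Critical channels stay away from the trivial ones, but their orbits could in principle be periodic or chaotic. For words with one zero, which correspond to the diamond lattices, this does not happen.

**Proposition 3.** *Let $a$ be a mixed word with exactly one zero, and let $W$ be a non-erasure channel that is critical at $x_a$. Then every limit point of $(T_a^iW)_{i\ge0}$ is an $a$-self-similar non-erasure channel.*

*Proof:* See Appendix E.

**Example 3.** Take a BSC that is critical at $2/3$, and magnify its good set around $2/3$ by successive factors of four. Every subsequence of magnifications has a further subsequence that converges in measure. Each limit is exactly self-similar and is the good set of a channel with atomless LLR, although every channel in the sequence has finitely many outputs.

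When zeros are rare, we can say more.

**Proposition 4.** *Let $a$ be mixed, and suppose that $\vartheta_{a'}\ge0.98$ for every cyclic shift $a'$ of $a$. Then there is exactly one $a$-self-similar non-erasure channel $W_a$. Every non-erasure channel $W$ that is critical at $x_a$ satisfies*

$$\lambda\big(\mathcal G(T_a^iW)\,\triangle\,\mathcal G(W_a)\big)\to0\qquad(i\to\infty).$$

*Proof:* See Appendix F.

For such words there are exactly two self-similar good sets. A critical BSC and a critical Gaussian channel have the same magnification limit at $x_a$, and this limit differs from that of the critical BEC.

**Example 4.** The hypothesis holds if each zero of $a$ is followed, cyclically, by at least six ones. Indeed, $p_{01^n}(0.98)\le0.9996^{64}<0.98$ for $n\ge6$. Hence $\vartheta_{a'}\ge0.98$ for all shifts that start with a zero. The thresholds of the other shifts are iterated square roots of these.

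**Corollary 1.** *The points $x_a$ to which Proposition 4 applies are dense in $[0,1]$.*

*Proof:* Fix a word $c$ containing a zero. Choose $z_0\in[0.98,1)$ such that $p_{c'}(z_0)\ge0.98$ for all prefixes $c'$ of $c$. For $a=c1^n$ with $n$ large, $p_a(z_0)<z_0$, and hence $\vartheta_a>z_0$. The thresholds of the shifts of $a$ have the form $p_{c'}(\vartheta_a)$ or $\vartheta_a^{2^{-j}}$, so all are at least $0.98$. The point $x_a$ lies in the dyadic interval with address $c$. ∎

## VI. Discussion & Outlook

Exact self-similarity is not peculiar to the erasure channel. It occurs in every dyadic interval that touches neither endpoint, for a channel with a continuous LLR distribution. For the words of Propositions 3 and 4, these channels also describe the local structure of the good sets of familiar channels at the center $x_a$, provided that the channel is critical there. The erasure fractal pictured in [2] never arises as such a limit.

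We have not proved uniqueness for all words. It is open already for $a=10$, where Proposition 3 gives convergence only to the set of self-similar channels. We conjecture that the conclusion of Proposition 4 holds for every mixed word. We also do not know whether the LLR in Proposition 2 always has a density. Finally, it would be interesting to find a counterpart of $W_a$ for irrational centers.

## Appendix A: Proof of Lemma 1

Let $I_n^W(x):=I(W^{b_1\cdots b_n})$, where $x=0.b_1b_2\cdots$. By (2), this is a bounded martingale under $\lambda$. Its increments have modulus $I(V)-I(V^0)$, where $V$ is the current channel. By (1) and (2), this continuous function of $V$ vanishes only at the trivial channels. As in [1] and [2], the martingale therefore converges almost everywhere to the indicator of $\mathcal G(W)$. In particular, $\lambda(\mathcal G_c(W))=I(W^c)$ for every word $c$.

The $L^1$ distance between $I_n^W$ and its limit is $\delta_n(W):=\int 2I_n^W(1-I_n^W)\,d\lambda$. This is continuous in $W$ and tends to zero as $n\to\infty$. The triangle inequality gives

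$$\limsup_{V\to W}\lambda(\mathcal G(V)\triangle\mathcal G(W))\le2\delta_n(W)$$

for all $n$. Hence $W\mapsto\mathcal G(W)$ is continuous.

Up to null sets, $\mathcal G(W)$ determines the numbers $J(W^{0^n})=\sum_jc_jm_j^{2^n}$. The $m_j$ are non-increasing and the $c_j$ are positive and summable, so

$$m_j=\lim_{n\to\infty}\Big(J(W^{0^n})-\sum_{i<j}c_im_i^{2^n}\Big)^{2^{-n}}.$$

All moments, and hence $W$, are recovered in turn. A continuous injection from a compact space into a metric space is a homeomorphism onto its image. ∎

## Appendix B: Proof of Proposition 1

The affine map $W\mapsto(m_j(W)/j)_{j\ge1}$ identifies $\mathcal M$ with a compact convex subset of a Hilbert space. We may therefore use the fixed point index [12, Sec. 11]. It assigns an integer $i(T,\mathcal U)$ to each relatively open $\mathcal U\subseteq\mathcal M$ and each continuous $T:\overline{\mathcal U}\to\mathcal M$ without fixed points on $\partial\mathcal U$. It has these properties:

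1. A constant map with value in $\mathcal U$ has index $1$, and a map without fixed points has index $0$.
2. The index is invariant under homotopies without fixed points on $\partial\mathcal U$.
3. It is additive over finitely many disjoint open subsets that together contain all fixed points.

For a channel $V$, consider the homotopy $H_t^V(W):=(1-t)W^a+tV$. Since $\mathcal M$ has empty relative boundary, $i(T_a,\mathcal M)=1$.

Let $\mathcal U_1:=\{Z<\vartheta_a/2\}$ and let $V$ be perfect. On $\partial\mathcal U_1$, (4) and Lemma 2 give

$$Z(H^V_t(W))\le p_a(Z(W))<Z(W).$$

Hence $i(T_a,\mathcal U_1)=1$.

Let $\mathcal U_0:=\{m<(1-\vartheta_a)/2\}$ and let $V$ be useless. On $\partial\mathcal U_0$,

$$m(H_t^V(W))\le1-p_a(1-m(W))<m(W).$$

Hence $i(T_a,\mathcal U_0)=1$. The sets $\mathcal U_0$ and $\mathcal U_1$ are disjoint by (4), and $E_a$ lies outside their closures.

Choose an open neighborhood $\mathcal U_E$ of $E_a$ whose closure is disjoint from both sets. Take it so small that, on its closure, $\Phi<1/4$ and the bound of Lemma 3 holds. Let $V$ be the BSC with $S=1/2$, for which $\Phi(V)=1/4$. If $H_t^V(W)=W$ with $W\in\overline{\mathcal U_E}$, then

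$$\Phi(W)\ge(1-t)\Lambda\Phi(W)+t/4.$$

This forces $t=0$ and $\Phi(W)=0$, and thus $W=E_a$. The homotopy therefore has no fixed point on $\partial\mathcal U_E$, and none at all for $t=1$. Hence $i(T_a,\mathcal U_E)=0$.

If the trivial channels and $E_a$ were the only fixed points, additivity would give $1=1+1+0$. So there is another fixed point, and by Lemma 2 it is not a BEC. Lemma 1 completes the proof. ∎

## Appendix C: Proof of Proposition 2

Let $r:=k-w$ be the number of zeros in $a$. By (4) and Lemma 2, $W^a=W$ implies $1-m(W)\le\vartheta_a\le Z(W)$. Since $W$ is non-erasure,

$$\mathbb P(\ell=0)<1-m(W)\le\vartheta_a\le Z(W)<\mathbb P(\ell<\infty).\tag{11}$$

The two transforms act on $\mathbb P(\ell<\infty)$ by $g_0$ and $g_1$. This probability is thus a fixed point of $p_a$, and by (11) it equals one.

For $u,v\ge0$ we have

$$u\boxplus v=\frac12\ln\frac{\cosh(u+v)}{\cosh(u-v)}\le\min\{u,v\}.$$

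For $u,v>0$, this function is strictly increasing and concave in each variable. Its two partial derivatives sum to $\tanh(u+v)\le1$.

*Upper tail bound.* Let $G(t):=\mathbb P(|\ell|>t)$. The transform $0$ replaces $G(t)$ by at most $G(t)^2$, and the transform $1$ replaces it by at most $2G(t/2)$. Since $r\ge1$, it follows that $G(2^wt)\le C_0G(t)^2$ for a constant $C_0$. Iterating from a $t$ with $C_0G(t)<1$ gives $G(t)\le\exp(-ct^{1/w})$ for large $t$.

Now let $\alpha\in(0,1]$ be such that $M(s):=\ln\mathbb E\exp(s|\ell|^\alpha)$ is finite for all $s>0$. Every $\alpha<1/w$ qualifies. We have

$$|\ell_1+\ell_2|^\alpha\le|\ell_1|^\alpha+|\ell_2|^\alpha,\qquad 2|\ell_1\boxplus\ell_2|^\alpha\le|\ell_1|^\alpha+|\ell_2|^\alpha.$$

Applying these along $a$ gives $M(2^rs)\le2^kM(s)$, and hence $M(s)\le C_1s^{k/r}$ for $s\ge1$. Chernoff's bound with $s=(t^\alpha/2C_1)^{r/w}$ yields

$$G(t)\le\exp(-ct^{\alpha k/w})$$

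for large $t$. Thus every exponent in $(0,1]$ below $\alpha k/w$ qualifies as well. Since $k>w$, we reach $\alpha=1$ after finitely many repetitions. This is the upper bound in (6).

*Lower tail bound.* Let $\psi$ be the composition along $a$ of $\psi_0(u):=u\boxplus u=\frac12\ln\cosh2u$ and $\psi_1(u):=2u$. It is increasing and convex with $\psi(0)=0$, so $\psi(u)/u$ is non-decreasing. Since $\psi_0(u)\ge u-1$, we also have $\psi(u)\ge2^w(u-r)$.

Put $\bar\ell:=\mathbb E|\ell|\in(0,\infty)$. By Jensen's inequality in each variable, the transform $0$ replaces the mean modulus by at most its image under $\psi_0$. The transform $1$ replaces it by strictly less than its image under $\psi_1$, because both signs occur. Hence $\bar\ell<\psi(\bar\ell)$.

Choose $t_0\in(0,\bar\ell)$ with $\psi(t_0)>t_0$, and put $t_{i+1}:=\psi(t_i)$. Then $t_i\to\infty$ and $t_{i+1}-2r\ge2^w(t_i-2r)$, so $t_i\ge c2^{wi}$ for some $c>0$. If all $2^{ki}$ independent inputs of $T_a^i$ exceed $t_0$, then the output exceeds $t_i$. Therefore

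$$\mathbb P(\ell>t_i)\ge\mathbb P(\ell>t_0)^{2^{ki}}.$$

Since $\mathbb P(\ell>t_0)>0$, the lower bound in (6) follows.

*No nonzero atoms.* We use a counting argument in the spirit of the Littlewood–Offord bound [17]. Represent $T_a^n$ by a complete binary tree of depth $kn$ whose nodes apply $\boxplus$ or $+$. Let the leaf values $y=(y_i)$ be independent copies of $\ell$. The root value $F(y)$ then has the law of $\ell$.

If $F(y)\ne0$, descend from the root. Keep both children at a $\boxplus$-node. At a $+$-node, keep the child of larger modulus, taking the left one in case of a tie. All kept nodes have nonzero values. The set $A(y)$ of kept leaves has size $K:=2^{rn}$. At most $2kK$ inner nodes are kept, so $A(y)$ has at most $2^{2kK}$ possible values.

Suppose that we increase the modulus of $y_i$ for some $i\in A(y)$, keeping its sign. Every ancestor of $i$ then keeps its sign and strictly increases in modulus, and $A(y)$ does not change. On this range, $|F|$ is a concave function of $|y_i|$. Let $\gamma_i$ be its right derivative at the original value. The derivative factors are $1$ at a $+$-node and sum to at most $1$ at a $\boxplus$-node. Hence $\sum_{i\in A(y)}\gamma_i\le1$.

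Choose $R$ with $2^{2k+1}G(R)^{1/2}\le1/2$. By the union bound, the probability that at least half of the leaves in $A(y)$ exceed $R$ in modulus is at most

$$2^{2kK}\,2^K\,G(R)^{K/2}\le2^{-K}.$$

By (6) and channel symmetry, there are $R'>R$ and $\eta>0$ such that $\ell$ lies in each of $(R,R']$ and $[-R',-R)$ with probability at least $\eta$.

Let $t>0$ and $q:=\mathbb P(|\ell|=t)$. With probability at least $q-2^{-K}$, we have $|F(y)|=t$ and at least $K/4$ leaves $i\in A(y)$ satisfy both $|y_i|\le R$ and $\gamma_i\le4/K$. Let $y^{(i)}$ be $y$ with the $i$-th entry resampled independently. For each of those leaves, with conditional probability at least $\eta$, the vector $y^{(i)}$ lies in

$$B_i:=\{y':\ t<|F(y')|\le t+4R'/K,\ i\in A(y')\}.$$

Since $y^{(i)}$ has the same law as $y$,

$$(q-2^{-K})\frac{\eta K}4\le\sum_i\mathbb P(y\in B_i)=K\,\mathbb P\big(t<|\ell|\le t+4R'/K\big).$$

Dividing by $K$ and letting $n\to\infty$ gives $q=0$.

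*No atom at zero.* For each prefix $c$ of $a$, the channel $W^c$ is a non-erasure fixed point for a cyclic shift of $a$, so it has no nonzero atoms. The transforms therefore act on $\mathbb P(\ell=0)$ exactly by $g_0$ and $g_1$. This probability is a fixed point of $p_a$, and by (11) it is zero. ∎

## Appendix D: Proof of Lemma 5

*Proof of (8).* Let $h(u):=\cosh u\,\ln(2\cosh u)-u\sinh u$, so that

$$(1-I(W))\ln2=\mathbb E\,\frac{h(\ell)}{\cosh\ell}.$$

The function $h$ is even, decays exponentially, and satisfies $h-h''=1/\cosh u$. Its Fourier transform is therefore $\pi\nu$. Fourier inversion gives $2\ln2-J(W)=\int\widehat W\nu\,dt$, and hence the first identity. By (2) and bilinearity, $\|\Delta\|^2=J(\Delta\boxplus\Delta)=-J(\Delta\circledast\Delta)$, which gives the second. The inequality follows from $|\widehat U|\le1$.

*Proof of (9).* By (3), the conditional mean of $S$ under $\circledast$ is

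$$\frac{s+t-2st}{1-st}=t+(1-t)^2\sum_{j\ge1}t^{j-1}s^j,\tag{12}$$

and it equals $1$ if $t=1$. Integrate $s$ against $\Delta$ and $t$ against $U$. The term $t$ disappears, and the term $j=1$ gives $\kappa(U)m(\Delta)$. For the remaining terms, use the Cauchy–Schwarz inequality and

$$\sum_{j\ge2}\frac{t^{2j-2}}{c_j}=\frac{6t^2-3t^4+t^6}{(1-t^2)^3}\le\frac{6t^2}{(1-t^2)^3}.$$

They contribute at most $\zeta(\Delta)$ times the $U$-mean of $\sqrt6\,t(1-t)^{1/2}(1+t)^{-3/2}$. This function is at most $\sqrt6\,t$. Its maximum, attained at $t=1/2$, is $\sqrt2/3$.

*Proof of (10).* By continuity we may assume that $U$ has a finite LLR. The channel $U^{10}$ has $\ell=(\ell_1+\ell_2)\boxplus(\ell_3+\ell_4)$, where the $\ell_i$ are independent and belong to $U$. Condition on $u_i:=|\ell_i|$. For $\varepsilon\in\{\pm1\}^4$, put

$$C(\varepsilon):=\cosh\sum_i\varepsilon_iu_i,\qquad D:=\sum_\varepsilon C(\varepsilon)=\prod_i2\cosh u_i.$$

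The signs $\varepsilon$ have probability $\exp(\sum_i\varepsilon_iu_i)/D$. They give $\ell=\frac12\ln\big(C(\varepsilon)/C(\sigma\varepsilon)\big)$, where $\sigma$ flips the coordinates $3$ and $4$. As $\ell$ is unchanged by $\varepsilon\mapsto-\varepsilon$, we may replace these probabilities by $C(\varepsilon)/D$. With $\phi:=C^{(1+it)/2}$, we obtain

$$\widehat{U^{10}}(t)=\mathbb E\Big[\frac1D\sum_\varepsilon\phi(\varepsilon)\overline{\phi(\sigma\varepsilon)}\Big].$$

By exchangeability, the value is the same if $\sigma$ flips $\{2,3\}$ or $\{2,4\}$ instead. If $\sigma$ is the identity, the value is $1$. These four maps form a group $\Gamma$, and hence

$$1+3\,\widehat{U^{10}}(t)=\mathbb E\Big[\frac1{4D}\sum_\varepsilon\Big|\sum_{\sigma\in\Gamma}\phi(\sigma\varepsilon)\Big|^2\Big]\ge0.\qquad∎$$

## Appendix E: Proof of Proposition 3

We first record a reduction. If $a=cd$ and $a'=dc$, then $T_a^{i+1}=T_dT_{a'}^iT_c$. The map $T_c$ sends non-erasure channels critical at $x_a$ to non-erasure channels critical at $x_{a'}$. It also maps the non-erasure fixed points of $T_a$ bijectively onto those of $T_{a'}$, with inverse $T_d$. Propositions 3 and 4 are therefore invariant under cyclic shifts.

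We may thus assume $a=01^n$. Put $N:=2^n$, $X_i:=T_a^iW$, and $Y_i:=X_i^0$, so that $X_{i+1}=Y_i^{\circledast N}$. Consider the bounded functional

$$\Psi(X,Y):=\tfrac13J(X^{\boxplus3})-J(X\boxplus Y)+J(Y)-\tfrac1{N+1}J(Y^{\circledast(N+1)}),$$

a two-variable form of the potential in [14]. Let $i\ge1$ and $\Delta:=Y_{i+1}-Y_i$. We claim that

$$\Psi(X_{i+1},Y_{i+1})-\Psi(X_i,Y_i)\ge c\|\Delta\|^2\tag{13}$$

for an absolute constant $c>0$. In [14], monotonicity comes from degradation. Here the successive channels need not be ordered, and we use (10) instead.

Put $u_j:=m_j(X_i)$ and $v_j:=m_j(X_{i+1})$, so that $m_j(\Delta)=v_j^2-u_j^2$. The inequality $(u+v)^2\le\frac43\max\{u,v\}(v+2u)$ holds for $u,v\ge0$; by homogeneity and convexity, it suffices to check it at the corners of the unit square. Therefore

$$\Psi(X_{i+1},Y_i)-\Psi(X_i,Y_i)=\frac13\sum_jc_j(v_j-u_j)^2(v_j+2u_j)\ge\sum_j\frac{c_j\,m_j(\Delta)^2}{4\max\{u_j,v_j\}}.\tag{14}$$

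Next let $U_s:=Y_i+s\Delta$. By (2), the polynomial $s\mapsto\Psi(X_{i+1},U_s)$ has derivative zero at $s=0$. By (8) and Taylor's formula,

$$\Psi(X_{i+1},Y_{i+1})-\Psi(X_{i+1},Y_i)=N\int_0^1(1-s)\int_{\mathbb R}\widehat U_s^{\,N-1}\widehat\Delta^2\nu\,dt\,ds.\tag{15}$$

Both $Y_i$ and $Y_{i+1}$ have the form $U^{10}$, so $\widehat U_s\ge-1/3$ by (10).

*The case $N\ge4$.* The right side of (15) is at least $-\frac N23^{1-N}\|\Delta\|^2\ge-\frac2{27}\|\Delta\|^2$. The right side of (14) is at least $\frac14\|\Delta\|^2$. This gives (13).

*The case $N=2$.* Let $\vartheta:=\vartheta_{10}=(\sqrt5-1)/2$. By (7), every $Y\in\{Y_i,Y_{i+1}\}$ has $Z(Y)\ge\vartheta$. We apply (4), the inequality $(1-z^2)^2\le\frac{32}{27}(1-z)$ with $z=\sqrt{1-S}$, and Jensen's inequality. They give

$$m_1(Y)\le1-\vartheta^2,\qquad m_2(Y)\le\tfrac{32}{27}(1-\vartheta),\qquad\kappa(Y)\ge\vartheta^4.$$

Hence $u_1,v_1\le0.787$, and $u_j,v_j\le0.673$ for $j\ge2$. Writing $\xi=\xi(\Delta)$ and $\zeta=\zeta(\Delta)$, the right side of (14) is at least

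$$\tfrac13\|\Delta\|^2-0.016\,\xi^2+0.038\,\zeta^2.$$

The right side of (15) equals $\int\widehat U\widehat\Delta^2\nu\,dt$ with $U:=U_{1/3}$. Since $0\le\widehat U+\frac13\le\frac43$, we have $\widehat U+\frac13\ge\frac34(\widehat U+\frac13)^2$. By (8) and (9),

$$\int\widehat U\widehat\Delta^2\nu\,dt+\tfrac13\|\Delta\|^2\ge\tfrac34\big\|U\circledast\Delta+\tfrac13\Delta\big\|^2\ge\tfrac34(0.479\,\xi-0.472\,\zeta)_+^2.$$

The left side of (13) is thus at least

$$-0.016\,\xi^2+0.038\,\zeta^2+\tfrac34(0.479\,\xi-0.472\,\zeta)_+^2.$$

If $\zeta\ge2\xi/3$, this is at least $0.002\,\zeta^2$. If $\zeta\le2\xi/3$, the last term is at least $0.02\,\xi^2$, so the sum is at least $0.004\,\xi^2$. In both cases (13) follows.

*Conclusion.* As $\Psi$ is bounded, (13) gives $\|Y_{i+1}-Y_i\|\to0$. By uniform continuity, $\|X_{i+1}-X_i\|\to0$. Every limit point of $(X_i)$ is therefore fixed by $T_a$, and it is nontrivial by (7).

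The limit points of a sequence with vanishing steps in a compact metric space form a connected set. By Lemmas 2 and 3, $E_a$ is an isolated fixed point. So if $E_a$ were a limit point, we would have $X_i\to E_a$. By Lemma 3, the positive numbers $\Phi(X_i)$ would then eventually increase, while tending to $\Phi(E_a)=0$. This is impossible, so all limit points are non-erasure. ∎

## Appendix F: Proof of Proposition 4

By the reduction in Appendix E, we may assume that $a$ starts with a zero. Split $aaa\cdots$ into blocks of the form $01^n$ with $n\ge0$. Let $V$ and $W$ be non-erasure channels critical at $x_a$. We show that their images approach each other, by an invariant cone argument of the kind used in hyperbolic dynamics.

By (4) and (7), every channel met along either orbit satisfies

$$0<\min_{a'}(1-\vartheta_{a'})\le m\le1-0.98^2=0.0396.\tag{16}$$

*One orbit.* Consider a block $01^n$, put $N:=2^n$, and let a prime denote values at the end of the block. If the block starts with first moment $m$, let $\mu_0=m^2,\mu_1,\dots,\mu_n=m'$ be the first moments after its successive steps. By (12),

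$$2\mu_j(1-\mu_j)\le\mu_{j+1}\le2\mu_j.$$

With (16) this gives $\mu_{j+1}\ge1.92\mu_j$, and so $\sum_{j<n}\mu_j\le0.0396/0.92<0.044$. Consequently,

$$0.956\,Nm^2\le m'\le Nm^2\le0.042.\tag{17}$$

Let $v:=\Phi/m=1-m_2/m_1\in(0,1]$. By (5), the zero of the block replaces $v$ by $v(2-v)$, and the subsequent ones multiply it by at least $\prod_{j<n}(1-4\mu_j)$. Hence $v'\ge0.824\,v(2-v)$. It follows that $v'\ge1.03\,v$ if $v\le3/4$, and $v'\ge3/4$ if $v\ge3/4$. After discarding finitely many blocks, both orbits thus satisfy

$$m_j\le m_1/4\quad\text{for all }j\ge2\tag{18}$$

at the start of every block.

*Two orbits.* Let $V$ and $W$ now denote the two channels at the start of a block. Write $m$ and $\tilde m$ for their first moments, and put $\Delta:=V-W$ and $\sigma:=N(m+\tilde m)$. We have

$$m_j(V^0-W^0)=(m_j(V)+m_j(W))\,m_j(\Delta)$$

and

$$\Delta'=N\,U\circledast(V^0-W^0),\qquad U:=\frac1N\sum_{i=0}^{N-1}(V^0)^{\circledast i}\circledast(W^0)^{\circledast(N-1-i)},$$

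where an empty product is the useless channel. By (12), $m$ is subadditive under $\circledast$. So (17) gives $m(U)\le0.042$, and hence $\kappa(U)\ge0.916$. From (8), (9) and (18),

$$\|\Delta'\|\le\sigma\sqrt{\xi^2+\zeta^2/16},\qquad\xi'\ge\sigma\,(0.916\,\xi-0.026\,\zeta).\tag{19}$$

Furthermore, (17) implies

$$2\sqrt{\frac{m'\tilde m'}{m\tilde m}}\le\sigma\le2.1\,\frac{m'+\tilde m'}{m+\tilde m}.$$

These ratios telescope. By (16), the product of the factors $\sigma$ over $h$ consecutive blocks therefore lies between $c\,2^h$ and $C\,2.1^h$, with $c,C>0$ independent of $h$.

Suppose that $\Delta\ne0$ and $\zeta\le4\xi$ at the start of some block. Then (19) gives $\xi'\ge0.8\,\sigma\xi$ and $\zeta'\le\sqrt2\,\sigma\xi\le4\xi'$. The same conditions thus hold at all later blocks, and $\xi$ grows at least like $1.6^h$. This contradicts $\xi\le1$.

At every block we therefore have $\xi\le\zeta/4$, and (19) gives $\|\Delta'\|\le0.36\,\sigma\|\Delta\|$. After $h$ blocks, the distance between the orbits is $O(0.756^h)$.

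Finally, let one of the two initial channels be a self-similar non-erasure channel $W_a$, which exists by Proposition 1. Then $T_a^iW\to W_a$ for every non-erasure $W$ that is critical at $x_a$. In particular, $W_a$ is unique. Lemma 1 turns this into convergence of the good sets. ∎
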